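\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp order of directional differentiability for elliptic quasi-variational inequalities of obstacle type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The remainder in the first order expansion of solutions of obstacle type quasi-variational inequalities (QVIs) with respect to the source term is estimated. The theorem of Alphonse, Hinterm\"uller and Rautenberg and its later extensions give a remainder $o(s)$. For smooth obstacle maps and operators with symmetric principal part, it is shown that the directional derivative has finite quadratic variation in the energy space along a line of source terms. This bounds the remainder at every base point. At almost every base point the remainder is $O(|s|^{3/2})$ in the energy norm, and there is a second order expansion in the sense of measures. No regularity of the free boundary is assumed. The exponent and the size of the exceptional sets are optimal, and the estimates appear to be new even for variational inequalities. For thermoforming, the almost everywhere result holds without any smallness condition.
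\end{abstract}

\section{Introduction}
A quasi-variational inequality (QVI) is a variational inequality (VI) whose constraint moves with the unknown. Such problems originate in impulse control \cite{BL} and also describe contact with a compliant obstacle. Their optimal control and numerical continuation rest on expansions of the solution with respect to the source term.

For VIs of obstacle type the first order expansion is due to Mignot \cite{Mignot}. Alphonse, Hinterm\"uller and Rautenberg \cite{AHR} extended it to QVIs. Given non-negative $f,d$ and a solution $u$ with source $f$, their main theorem provides solutions $q(s)$ with source $f+sd$ such that
\begin{equation}\label{eq:AHR}
q(s)=u+s\alpha+o(s)\qquad\text{as } s\to0^+,
\end{equation}
where $\alpha$ solves a linearised QVI. The obstacle map has to satisfy differentiability and compactness conditions, and its derivative has to be small near $u$. The sign and compactness conditions were removed and the smallness condition was relaxed in \cite{Wachsmuth,AHR22}, and minimal and maximal solutions were treated under smallness in \cite{AHRW}. Christof and Wachsmuth \cite{CW} replaced smallness by concavity and obtained derivatives in Lebesgue spaces.

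None of these theorems gives a rate for the term $o(s)$. Finer expansions are known for the classical obstacle problem: Serfaty and Serra \cite{SS} proved that a regular free boundary is twice differentiable in a parameter when the data are smooth and non-degenerate. For monotone families of solutions of that problem in dimensions up to four, the free boundary is regular for almost every parameter \cite{FRS}. For a QVI, however, the obstacle is an unknown of limited smoothness, and its distance from the solution need not be monotone in the parameter. In this paper we determine the order of the remainder in \eqref{eq:AHR} without any information on the free boundary.

We use the functional setting of \cite{AHR}. Let $X$ be a locally compact separable metric space, $\xi$ a Radon measure of full support and $H:=L^2(X;\xi)$. Let $V$ be a Hilbert space with norm $\norm{\cdot}$, continuously and densely embedded in $H$, so that $V\subset H\subset V^*$. We assume that $v^+\in V$ and $\norm{v^+}\le\kappa\norm{v}$ for $v\in V$, and that $V\cap C_c(X)$ is dense in $V$ and in $C_c(X)$. The linear operator $A\colon V\to V^*$ and its form $a(v,z):=\langle Av,z\rangle$ satisfy, with $C_a>0$,
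\[
a(v,z)\le C_b\norm{v}\norm{z},\qquad a(v,v)\ge C_a\norm{v}^2,\qquad a(v^+,v^-)\le0 .
\]
The last property is T-monotonicity. Functions are ordered almost everywhere, $V^*$ is ordered by duality, and $H_+$, $V_+$, $V_+^*$ are the positive cones. Given an increasing map $\Phi\colon V\to V$ and $f\in V^*$, let $\Q(f)$ be the set of solutions of
\begin{equation}\label{eq:QVI}
u\in V,\quad u\le\Phi(u):\qquad\langle Au-f,u-v\rangle\le0\quad\forall v\in V,\ v\le\Phi(u).
\end{equation}

The proof has three ingredients.
\begin{itemize}
\item The energy of the remainder in Mignot's expansion is bounded by a \emph{linear} functional of the same remainder (Proposition \ref{prop:energy}).
\item Solutions of the QVI are semiconcave in the parameter with respect to the order. The use of pointwise concavity of obstacle problems in this context is taken from \cite{CW}, although here $\Phi$ need not be concave.
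\item The resulting bounds would telescope if the linear functional were fixed, but it depends on the derivative being estimated. We close the estimate with the point removal argument of Young \cite{Young}.
\end{itemize}

\subsection{Definitions and assumptions on the data}
The following hypotheses stand throughout, except in \S\ref{sec:sharp}.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item\label{H1} $\xi(X)<\infty$, the embedding $V\subset H$ is compact, and $V\subset L^r(X;\xi)$ for some $r\in(2,\infty)$.
\item\label{H2} There is a Lipschitz map $N\colon V\to H_+$ with $N(-v)=N(v)$ such that
\[
a(z,|v|)-a(|v|,z)\le(N(v),z)_H\qquad\forall v\in V,\ z\in V_+ .
\]
\item\label{H3} $\Phi(v)=\Phi_0+A^{-1}F(v)$, where $\Phi_0\in V$ and $F\colon V\to H$ has a Fr\'echet derivative which is Lipschitz on bounded sets.
\item\label{H4} On each bounded subset of $V$ we have $\norm{\Phi(v_1)-\Phi(v_2)}\le C\norm{v_1-v_2}_H$.
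\end{enumerate}
Thus $\Phi$ is completely continuous, and $\Phi'(v)$ extends to a bounded positive operator $H\to V$. By \ref{H1} and H\"older's inequality there is $\theta\in(0,1)$ with
\begin{equation}\label{eq:interp}
\norm{v}_H\le C\norm{v}_{L^1}^\theta\norm{v}^{1-\theta}\qquad\forall v\in V.
\end{equation}

Let $u\in\Q(f)$ have coincidence set $\mathcal A(u):=\{u=\Phi(u)\}$. The \emph{linearised QVI} at $(f,u)$ in the direction $d$ is
\begin{equation}\label{eq:lin}
\begin{aligned}
&\alpha\in\mathcal K^u(\alpha):\quad\langle A\alpha-d,\alpha-v\rangle\le0\quad\forall v\in\mathcal K^u(\alpha),\\
&\mathcal K^u(h):=\{v\in V: v\le\Phi'(u)h\text{ q.e. on }\mathcal A(u),\ \langle Au-f,v-\Phi'(u)h\rangle=0\},
\end{aligned}
\end{equation}
where q.e.\ means up to a set of capacity zero.

\begin{definition}
For $h\in V$ let $z\in\mathcal K^u(-h)$ solve the VI $\langle Az,z-v\rangle\le0$ for all $v\in\mathcal K^u(-h)$, and put $\mathcal Lh:=-z$. The solution $u$ is \emph{stable} if $0\le h\le\mathcal Lh$ implies $h=0$.
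\end{definition}

This is a spectral condition of the kind that is classical for increasing maps \cite{Amann}. We shall see in \S\ref{sec:fixed} that $\mathcal L$ is increasing and $\norm{\mathcal Lh}\le(C_b/C_a)\norm{\Phi'(u)h}$. Hence $u$ is stable if $\Phi'(u)$ has norm less than $C_a/C_b$ on $V$, because then $0\le h\le\mathcal L^nh\to0$. In particular the smallness assumption (A5) of \cite{AHR}, which has the bound $C_a/(C_a+C_b)$, implies stability. The concavity assumption of \cite{AHR} also implies it, see Remark \ref{rem:concave}.

For $d\ge0$, the solution constructed in \cite{AHR} for the source $f+td$, $t\ge0$, is the least element of $\Q(f+td)$ above $u$. We call it the \emph{monotone selection} and recall its construction in \S\ref{sec:fixed}.

\subsection{Examples}\label{sec:examples}
\begin{enumerate}
\item \ref{H1} holds for $H^1_0(\Omega)$, $H^1(\Omega)$ and $H^\sigma(\Omega)$, $0<\sigma<1$, on a bounded Lipschitz domain. It holds for $H^\sigma(\R^n)$, $0<\sigma\le1$, with the weighted measure $\xi=e^{-|x|}dx$.
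\item \ref{H2} holds with $N=0$ for every symmetric form, local or not. It also holds on $H^1_0(\Omega)$ for divergence form operators with bounded measurable symmetric leading coefficients and a Lipschitz drift $b$. Indeed, then $a(z,v)-a(v,z)=-\int(2b\cdot\nabla v+v\operatorname{div}b)z$, so one can take $N(v)=C(|v|+|\nabla v|)$.
\item \ref{H3} and \ref{H4} hold for every VI with an obstacle $\Phi_0\in V$. For $A=-\Delta+I$ on $H_0^1(\Omega)$ they hold for $\Phi(v)=\Phi_0+c(-\Delta)^{-1}v$ with any $c>0$. They also hold for thermoforming, see \S\ref{sec:thermo}.
\end{enumerate}

\subsection{Main results}
Let $B_\epsilon(u)$ denote the closed ball in $V$. If a curve $q$ in $V$ has one-sided derivatives $q'_\pm(t)$, we write
\[
o_t(s):=q(t+s)-q(t)-s\,q'_\pm(t)\qquad\text{for }\pm s>0 .
\]
The remainder in \eqref{eq:AHR} is $o_0(s)$. The directions admitted below include all of $V_+^*$ and all of $H$.

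\begin{theorem}\label{thm:main}
Let $f\in V^*$, $d\in V_+^*-V_+^*$, and let $u\in\Q(f)$ be stable. There are $\epsilon>0$ and an interval $I=(-\tau,\tau)$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item For $t\in I$, the set $\Q(f+td)\cap B_\epsilon(u)$ has exactly one element $q(t)$. The curve $q$ is Lipschitz and has one-sided derivatives everywhere, and $\pm q'_\pm(t)$ is the unique solution of the linearised QVI at $(f+td,q(t))$ in the direction $\pm d$. If $d\ge0$, then $q$ is the monotone selection on $[0,\tau)$.
\item There is a finite Borel measure $\nu$ on $I$ such that, for all $t<t+s$ in $I$,
\begin{align}
\norm{q'_-(t+s)-q'_+(t)}&\le\nu\big((t,t+s)\big)^{1/2},\label{eq:qv}\\
\max\big(\norm{o_t(s)},\norm{o_{t+s}(-s)}\big)&\le s\,\nu\big((t,t+s)\big)^{1/2}.\label{eq:rem}
\end{align}
\item For almost every $t\in I$, as $s\to0$,
\[
\norm{o_t(s)}=O(|s|^{3/2}),\qquad\norm{o_t(s)}_{L^1}=O(s^2),
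\]
and $s^{-2}o_t(s)$ converges weakly-$*$ in the space of measures $C_0(X)^*$.
\end{enumerate}
\end{theorem}

Under smallness, part (1) is known \cite{AHR,Wachsmuth,AHR22}. The contribution lies in parts (2) and (3).

\begin{corollary}\label{cor:main}
In the situation of Theorem \ref{thm:main} the following hold.
\begin{enumerate}[label=(\arabic*)]
\item The curve $q$ is differentiable outside a countable set.
\item For $0<\beta\le1$ we have $\norm{o_t(s)}=O(|s|^{1+\beta/2})$ for all $t$ outside a set of Hausdorff measure $\mathcal H^\beta$ zero.
\item For each $n$, the interval $[0,\tau)$ can be split into at most $2n$ intervals $[t_i,t_{i+1})$ on which $\norm{o_{t_i}(t-t_i)}\le\tau\,\nu(I)^{1/2}n^{-3/2}$.
\end{enumerate}
\end{corollary}

The second theorem assumes neither smallness nor stability.

\begin{theorem}\label{thm:global}
Let $f\in V^*$ and $d\in V_+^*$, let $u\in\Q(f)$ be arbitrary, and let $q\colon[0,\infty)\to V$ be the monotone selection. Assume one of the following.
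\begin{enumerate}[label=(\textbf{N\arabic*})]
\item\label{N1} $\Phi'(v)^*\ell>0$ a.e.\ for all $v\in V$ and $\ell\in V_+^*\setminus\{0\}$.
\item\label{N2} $\langle d,z\rangle>0$ for all $z\in V_+\setminus\{0\}$, and there are no $t>0$, $\lambda\ge1$ and $\ell\in H_+\setminus\{0\}$ such that $\Phi'(q(t))^*\ell=\lambda\ell$ and $\ell=0$ a.e.\ outside $\mathcal A(q(t))$.
\end{enumerate}
Then almost every point of $(0,\infty)$ lies in an open interval $I$ on which $q$ is Lipschitz, has one-sided derivatives, and satisfies parts (2) and (3) of Theorem \ref{thm:main}. In particular, for almost every $t>0$,
\[
q(t+s)=q(t)+s\alpha+O(|s|^{3/2})\qquad\text{in }V\text{ as }s\to0,
\]
where $\alpha$ solves the linearised QVI at $(f+td,q(t))$ in the direction $d$.
\end{theorem}

By the strong maximum principle, \ref{N1} holds for $\Phi_0+c(-\Delta)^{-1}$ on a connected domain, however large $c$ is. Thermoforming falls under \ref{N2}.

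We ask more of $V$, $A$ and $\Phi$ than is needed for \eqref{eq:AHR}, and some restriction is unavoidable. In \S\ref{sec:sharp} we show that the rate fails without \ref{H2}, and also for maps $\Phi$ that are merely $C^1$. We show there too that \eqref{eq:rem}, the exponent $3/2$ and the exceptional sets in Corollary \ref{cor:main}(2) are optimal.

\section{Remainder estimate for variational inequalities}
For $g\in V^*$ let $w=S_0(g)$ be the unique solution of
\[
w\in V_+,\qquad\mu:=Aw-g\in V_+^*,\qquad\langle\mu,w\rangle=0 .
\]
We use the following results of Mignot \cite[\S3]{Mignot}. The closure of $V_+-\R_+w$ is the cone $\mathcal T:=\{v\in V:v\ge0\text{ q.e. on }\{w=0\}\}$; in particular $\mu\ge0$ on $\mathcal T$. The map $S_0\colon V^*\to V$ is directionally differentiable, and $\gamma=S_0'(g)(h)$ is the unique solution of
\begin{equation}\label{eq:mignot}
\gamma\in\mathcal T\cap\mu^\perp:\qquad\langle A\gamma-h,\gamma-v\rangle\le0\quad\forall v\in\mathcal T\cap\mu^\perp .
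\end{equation}

It is convenient to work also with the r\'eduite $R(\varphi):=\varphi+S_0(-A\varphi)$ of $\varphi\in V$. It is the least $v\in V$ with $v\ge\varphi$ and $Av\ge0$. Indeed, for any such $v$ the function $e=(R(\varphi)-v)^+$ lies below $R(\varphi)-\varphi$, so $a(R(\varphi),e)=0$ and $a(e,e)\le a(R(\varphi)-v,e)\le0$. It follows that $R$ is increasing, and convex with respect to the order. It is Lipschitz with constant $C_b/C_a$, because $e=R(\varphi_1)-R(\varphi_2)$ satisfies $a(e,e)\le a(e,\varphi_1-\varphi_2)$.

Hence $R$ is Hadamard directionally differentiable. Its derivative $R'(\varphi)(k)=k+S_0'(-A\varphi)(-Ak)$ is increasing, positively homogeneous and $(C_b/C_a)$-Lipschitz in $k$. Convexity gives
\begin{equation}\label{eq:convex}
R(\varphi)-R(\varphi-k)\le R'(\varphi)(k)\le\frac{R(\varphi+sk)-R(\varphi)}{s}\qquad\forall s>0 .
\end{equation}

\begin{lemma}\label{lem:ideal}
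With $w,\mu,h,\gamma$ as above, let $J$ be the closure in $V$ of the subspace
\[
J_0:=\{v\in V:|v|\le c\,(w+|\gamma|)\text{ for some }c>0\}.
\]
Then $\mu$ and $A\gamma-h$ vanish on $J$.
\end{lemma}
\begin{proof}
Let $|v|\le w+|\gamma|$. This holds q.e., so $|v|\le\gamma$ q.e.\ on $\{w=0\}$ and $\gamma\pm v\in\mathcal T$. Thus $\pm\langle\mu,v\rangle=\langle\mu,\gamma\pm v\rangle\ge0$, which means $\langle\mu,v\rangle=0$. Now $\gamma\pm v$ are admissible in \eqref{eq:mignot}, and so $\langle A\gamma-h,v\rangle=0$.
\end{proof}

\begin{proposition}[Energy of the higher order term]\label{prop:energy}
Let $g,h,m\in V^*$ with $-m\le h\le m$, let $\gamma=S_0'(g)(h)$ and $s>0$. Then $\rho:=S_0(g+sh)-S_0(g)-s\gamma$ is non-negative and
\[
a(\rho,\rho)\le s\,\langle m+N(\gamma),\rho\rangle .
\]
\end{proposition}
\begin{proof}
The sign of $\rho$ follows from \eqref{eq:convex} with $\varphi=-A^{-1}g$ and $k=-A^{-1}h$. Put $m_-:=(m-h)/2$, so that $m_-\ge0$ and $h+m_-\ge0$. We first prove the Kato type inequality
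\begin{equation}\label{eq:kato}
A\gamma^-\le m_- .
\end{equation}
The function $z:=A^{-1}m_--R(A^{-1}m_--\gamma^-)$ is the largest one with $z\le\gamma^-$ and $Az\le m_-$, so $z\ge0$. Hence $v:=\gamma^--z$ satisfies $0\le v\le\gamma^-$. It belongs to $J$, and $a(\gamma^+,v)\le0$ by T-monotonicity applied to $\gamma^+-v$. Complementarity for $z$ reads $a(z,v)=\langle m_-,v\rangle$. With Lemma \ref{lem:ideal} we find
\[
a(v,v)=a(\gamma^+-\gamma,v)-\langle m_-,v\rangle=a(\gamma^+,v)-\langle h+m_-,v\rangle\le0 .
\]
So $\gamma^-=z$, which proves \eqref{eq:kato}.

Let $w_s=S_0(g+sh)$ and $\mu_s=Aw_s-g-sh\ge0$. Then
\begin{equation}\label{eq:Arho}
A\rho=\mu_s-\mu-s(A\gamma-h).
\end{equation}
By Lemma \ref{lem:ideal}, $A\rho$ and $\mu_s$ agree on $J$, which contains $\gamma$ and $\gamma^+$. Since $\langle\mu_s,w_s\rangle=0$, this gives
\[
a(\rho,\gamma^+)\ge0,\qquad\langle\mu_s,\rho\rangle=-\langle\mu_s,w\rangle-s\langle\mu_s,\gamma\rangle\le-s\,a(\rho,\gamma).
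\]
Test \eqref{eq:Arho} with $\rho$, and use $\langle\mu,\rho\rangle\ge0$ and $\gamma=2\gamma^+-|\gamma|=|\gamma|-2\gamma^-$:
\begin{align*}
s^{-1}a(\rho,\rho)&\le\langle h,\rho\rangle-a(\rho,\gamma)-a(\gamma,\rho)\\
&=\langle h,\rho\rangle-2a(\rho,\gamma^+)+2a(\gamma^-,\rho)+a(\rho,|\gamma|)-a(|\gamma|,\rho)\\
&\le\langle h+2m_-,\rho\rangle+(N(\gamma),\rho)_H .
\end{align*}
The last step uses \eqref{eq:kato} and \ref{H2}. As $h+2m_-=m$, this is the claim.
\end{proof}

\section{Existence for the QVI and expansion formula}
\subsection{Fixed point form and selection mechanism}\label{sec:fixed}
The VI with source $f$ and obstacle $\Phi(v)$ has the solution
\[
T(f,v):=A^{-1}f-R(A^{-1}f-\Phi(v)),
\]
which is the largest $z\le\Phi(v)$ with $Az\le f$. So $T$ is increasing in both arguments, and $\Q(f)$ is the set of fixed points of $T(f,\cdot)$. For $v_1,v_2$ in a bounded subset of $V$, \ref{H4} gives
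\begin{equation}\label{eq:TLip}
\norm{T(f_1,v_1)-T(f_2,v_2)}\le C\norm{f_1-f_2}_{V^*}+C\norm{v_1-v_2}_H .
\end{equation}
Let $u\in\Q(f)$ and $\varphi=A^{-1}f-\Phi(u)$, so that $S_0(-A\varphi)=\Phi(u)-u$. The substitution $\gamma=\Phi'(u)\alpha-\alpha$ in \eqref{eq:mignot} shows that \eqref{eq:lin} is equivalent to
\begin{equation}\label{eq:linfix}
\alpha=A^{-1}d-R'(\varphi)(A^{-1}d-\Phi'(u)\alpha).
\end{equation}
In the same way $\mathcal Lh=R'(\varphi)(\Phi'(u)h)$, which gives the properties of $\mathcal L$ stated in the introduction.

From now on $f_t:=f+td$. If $d\ge0$ and $t\ge0$, the iterates
\begin{equation}\label{eq:iter}
q_0:=u,\qquad q_n:=T(f_t,q_{n-1})
\end{equation}
of \cite{AHR} increase with $n$ and with $t$. They are bounded in $V$, uniformly for bounded $t$, because $u$ is an admissible test function in each of the VIs. So they converge in $H$, and by \eqref{eq:TLip} in $V$, to an element of $\Q(f_t)$. Every element of $\Q(f_t)$ above $u$ dominates all $q_n$, so the limit is the monotone selection.

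\begin{lemma}\label{lem:limit}
Let $u\in\Q(f)$ and $v_n\in\Q(f+s_nd)$ with $s_n\to0^+$. If $\alpha_n:=(v_n-u)/s_n\rightharpoonup\alpha$ in $V$, then $\alpha$ solves \eqref{eq:lin}.
\end{lemma}
\begin{proof}
We have $(\Phi(v_n)-\Phi(u))/s_n=\Phi'(u)\alpha_n+O(s_n)\to\Phi'(u)\alpha$ in $V$, since $\alpha_n\to\alpha$ in $H$. Subtract the fixed point equations of $v_n$ and $u$ and divide by $s_n$. Hadamard differentiability of $R$ yields \eqref{eq:linfix}.
\end{proof}

\subsection{Expansion near a stable solution}
Here and in \S\ref{sec:uniform}, $f$, $d$ and $u$ are as in Theorem \ref{thm:main}. Let $\varphi_0:=A^{-1}f-\Phi(u)$ and let $C_0$ be the constant of \ref{H4} on $B_2(u)$.

\begin{lemma}[One-sided estimate]\label{lem:onesided}
There are $\delta,C>0$ with the following property. Let $\norm{\varphi-\varphi_0}\le\delta$, and let $B$ be a positive linear operator on $V$ with $\norm{B-\Phi'(u)}_{V\to V}\le\delta$ and $\norm{Bv}\le C_0\norm{v}_H$ for all $v$. If $e,l\in V$ satisfy
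\[
e\le R'(\varphi)(Be)+l,
\]
then $e\le z$ for some $z\in V_+$ with $\norm{z}\le C\norm{l}$.
\end{lemma}
\begin{proof}
Take $z:=R'(\varphi)(Be^+)+l^+$. By monotonicity $z\ge e^+$, and therefore
\begin{equation}\label{eq:z}
0\le z\le R'(\varphi)(Bz)+l^+,\qquad\norm{z}\le(C_b/C_a)C_0\norm{z}_H+\kappa\norm{l}.
\end{equation}
Suppose that no $\delta,C$ give $\norm z\le C\norm l$. By homogeneity there are then $\varphi_n\to\varphi_0$, $B_n\to\Phi'(u)$, $l_n\to0$ and $z_n$ satisfying \eqref{eq:z} with $\norm{z_n}=1$. Along a subsequence, $z_n\to h$ weakly in $V$ and strongly in $H$. Then $h\ge0$, $h\ne0$ by the second inequality in \eqref{eq:z}, and $B_nz_n\to\Phi'(u)h$ in $V$. By \eqref{eq:convex},
\[
z_n\le s^{-1}\big(R(\varphi_n+sB_nz_n)-R(\varphi_n)\big)+l_n^+\qquad\forall s>0 .
\]
Letting $n\to\infty$ and then $s\to0^+$ gives $h\le\mathcal Lh$, contrary to stability.
\end{proof}

\begin{proposition}\label{prop:expansion}
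Part (1) of Theorem \ref{thm:main} holds for suitable $\epsilon$ and $\tau$. Moreover, for $t,t+s\in I$ with $\pm s>0$, put $\varphi_t:=A^{-1}f_t-\Phi(q(t))$ and
\[
k:=A^{-1}d-\Phi'(q(t))q'_\pm(t),\qquad\rho_t(s):=R(\varphi_t+sk)-R(\varphi_t)-R'(\varphi_t)(sk).
\]
Then, with $C$ independent of $t$ and $s$,
\begin{align}
&\norm{o_t(s)}\le C\norm{\rho_t(s)}+Cs^2,\label{eq:orho}\\
&0\le\rho_t(s)\le z-o_t(s)\quad\text{for some }z\in V_+\text{ with }\norm{z}\le Cs^2.\label{eq:semi}
\end{align}
\end{proposition}
\begin{proof}
We fix $\epsilon\le1$ in Step 1 and afterwards only decrease $\tau$.

\emph{Step 1.} We claim that if $\epsilon$ is small, $\norm{g-f}_{V^*}\le\epsilon$ and $v_1,v_2\in B_\epsilon(u)$, then
\begin{equation}\label{eq:reg}
\norm{v_1-v_2}\le C\norm{l},\qquad l:=(v_1-T(g,v_1))-(v_2-T(g,v_2)).
\end{equation}
Let $e=v_1-v_2$, $B=\int_0^1\Phi'(v_2+\lambda e)\,d\lambda$ and $\varphi=A^{-1}g-\Phi(v_2)$. By \eqref{eq:convex},
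\begin{equation}\label{eq:Tdiff}
T(g,v_1)-T(g,v_2)=R(\varphi)-R(\varphi-Be)\le R'(\varphi)(Be).
\end{equation}
The left side is $e-l$. For small $\epsilon$, Lemma \ref{lem:onesided} applies and gives $\norm{e^+}_H\le C\norm l$. Exchanging $v_1$ and $v_2$ bounds $e^-$ in the same way. By \eqref{eq:TLip}, $\norm e\le C\norm e_H+\norm l$, and \eqref{eq:reg} follows.

\emph{Step 2.} The map $(t,v)\mapsto(t,v-T(f_t,v))$ is a continuous compact perturbation of the identity on a small open neighbourhood of $(0,u)$ in $\R\times V$, and it is injective there by \eqref{eq:reg}. Such a map is open, by Schauder's theorem on invariance of domain \cite[Chapter 16]{Zeidler}. Its range therefore contains $(t,0)$ for $|t|<\tau$, where we take $\tau\norm{d}_{V^*}\le\epsilon$. This gives $q(t)\in\Q(f_t)\cap B_\epsilon(u)$. Uniqueness and Lipschitz continuity follow from \eqref{eq:reg} and \eqref{eq:TLip}.

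\emph{Step 3.} Fix $t\in I$ and a sign. By Lemma \ref{lem:limit}, the linearised QVI at $(f_t,q(t))$ in the direction $\pm d$ has a solution. Let $\pm y$ be any solution, and define $k$ and $\rho_t(s)$ with $y$ in place of $q'_\pm(t)$. By \eqref{eq:linfix},
\begin{equation}\label{eq:sy}
sy=sA^{-1}d-R'(\varphi_t)(sk)\qquad\text{for }\pm s>0 .
\end{equation}
For $v=q(t)+sy$ we have $A^{-1}f_{t+s}-\Phi(v)=\varphi_t+sk+O(s^2)$ by \ref{H3}, and hence
\[
v-T(f_{t+s},v)=\rho_t(s)+O(s^2).
\]
For small $|s|$ we have $v\in B_\epsilon(u)$, and \eqref{eq:reg} gives $\norm{q(t+s)-v}\le C\norm{\rho_t(s)}+O(s^2)=o(|s|)$. So $q'_\pm(t)$ exists and equals $y$, which is therefore unique. In particular $\norm y$ is at most the Lipschitz constant of $q$. Thus the $O(s^2)$ terms are uniform in $t$, and for small $\tau$ we have $v\in B_\epsilon(u)$ whenever $t,t+s\in I$. This proves \eqref{eq:orho}.

\emph{Step 4.} Write $o=o_t(s)$, $\rho=\rho_t(s)$ and $B=\Phi'(q(t))$. By \eqref{eq:convex}, $\rho\ge0$. By \eqref{eq:sy} and \ref{H3},
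\[
e:=o+\rho=R(\varphi_t+sk)-R(\varphi_{t+s}),\qquad\varphi_{t+s}=\varphi_t+sk-Bo+O(s^2).
\]
Using \eqref{eq:convex} and then $o\le e$, we obtain
\[
e\le R'(\varphi_t+sk)(Bo)+l\le R'(\varphi_t+sk)(Be)+l,\qquad\norm l\le Cs^2 .
\]
For small $\tau$, Lemma \ref{lem:onesided} applies and gives \eqref{eq:semi}.

\emph{Step 5.} Let $d\ge0$ and $0\le t<\tau$. Then $u-q(t)\le T(f_t,u)-T(f_t,q(t))$, so \eqref{eq:Tdiff} and Lemma \ref{lem:onesided} with $l=0$ give $u\le q(t)$. The iterates \eqref{eq:iter} thus lie between $u$ and $q(t)$. If $q_{n-1}\in B_\epsilon(u)$, then $\norm{q_n-u}\le Ct+C\norm{q(t)-u}_H\le C't$ by \eqref{eq:TLip}. For small $\tau$ all iterates stay in $B_\epsilon(u)$, and so their limit is $q(t)$.
\end{proof}

\section{Uniform estimates and conclusion}\label{sec:uniform}
Since $q$ is Lipschitz with values in a Hilbert space, it is differentiable on a set $D\subset I$ of full measure, and it is the integral of the bounded function $y:=q'$. Choose $\bar d\in V_+^*$ with $-\bar d\le d\le\bar d$. For $t\in D$ put
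\[
m(t):=|F'(q(t))y(t)|+N\big(\Phi'(q(t))y(t)-y(t)\big)\in H_+ .
\]
By \ref{H2} and \ref{H3},
\begin{equation}\label{eq:m}
\norm{m(t)}_H\le C,\qquad\norm{m(t')-m(t)}_H\le C\norm{y(t')-y(t)}+C|t'-t| .
\end{equation}

\subsection{Variation of the directional derivatives}
\begin{lemma}\label{lem:pair}
There are $C_1,C_2>0$ such that, for all $t<t'$ in $D$, the increment $\Delta:=y(t')-y(t)$ satisfies
\begin{align}
\norm\Delta_{L^1}&\le-\int_X\Delta\,d\xi+C_2(t'-t),\label{eq:L1}\\
\norm\Delta^2&\le-C_1\langle\bar d+m(t)+m(t'),\Delta\rangle+C_2(t'-t).\label{eq:pair}
\end{align}
\end{lemma}
\begin{proof}
Let $s=t'-t$, $\rho_1=\rho_t(s)$ and $\rho_2=\rho_{t'}(-s)$. We have $o_t(s)+o_{t'}(-s)=s\Delta$. Adding the two instances of \eqref{eq:semi} gives
\begin{equation}\label{eq:zeta}
0\le\rho_1+\rho_2\le s(\zeta-\Delta)\qquad\text{with }\zeta\in V_+,\ \norm\zeta\le Cs .
\end{equation}
Thus $\Delta^+\le\zeta$ and $|\Delta|\le2\zeta-\Delta$, which proves \eqref{eq:L1}.

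The function $\rho_1$ is the remainder of Proposition \ref{prop:energy} for
\[
g=-A\varphi_t,\qquad h=F'(q(t))y(t)-d,\qquad\gamma=\Phi'(q(t))y(t)-y(t).
\]
Hence $C_a\norm{\rho_1}^2\le s\langle\bar d+m(t),\rho_1\rangle$. At $t'$ the same holds with the signs of $h$ and $\gamma$ reversed, so $C_a\norm{\rho_2}^2\le s\langle\bar d+m(t'),\rho_2\rangle$. All these functionals and functions are non-negative. By \eqref{eq:orho} and \eqref{eq:zeta},
\[
s^2\norm\Delta^2\le C(\norm{\rho_1}^2+\norm{\rho_2}^2+s^4)\le C_1s^2\langle\bar d+m(t)+m(t'),\zeta-\Delta\rangle+Cs^4 .
\]
Divide by $s^2$ and use $\norm\zeta\le Cs$ to get \eqref{eq:pair}.
\end{proof}

A \emph{chain} is a finite sequence $t_0<\dots<t_n$ in $D$. For a chain we write $m_i=m(t_i)$ and $\Delta_i=y(t_i)-y(t_{i-1})$.

\begin{proposition}\label{prop:variation}
The sums $\sum_i\norm{\Delta_i}_{L^1}$ and $\sum_i\norm{\Delta_i}^2$ are bounded uniformly over all chains.
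\end{proposition}
\begin{proof}
The first bound follows by summing \eqref{eq:L1}, whose right side telescopes. For the second, fix a finite set $\Pi\subset D$ and let
\[
E:=1+\max\Big\{\sum_i\norm{\Delta_i}^2:\text{chains in }\Pi\Big\}<\infty .
\]
The constants below do not depend on $\Pi$. When \eqref{eq:pair} is summed along a chain, the term with $\bar d$ telescopes, and we get
\begin{equation}\label{eq:Sigma}
\sum_{i=1}^n\norm{\Delta_i}^2\le C+C_1|\Sigma|,\qquad\Sigma:=\sum_{i=1}^n(m_{i-1}+m_i,\Delta_i)_H .
\end{equation}

Consider a chain in $\Pi$ with $n\ge2$. The numbers
\[
\omega_i:=E^{-1}\norm{\Delta_i}^2+\norm{\Delta_i}_{L^1}+(t_i-t_{i-1})
\]
have sum at most $C$, so $\omega_i+\omega_{i+1}\le4C/n$ for some $1\le i\le n-1$. For $j\in\{i,i+1\}$, \eqref{eq:m} and \eqref{eq:interp} give
\[
\norm{m_j-m_{j-1}}_H\le C(E/n)^{1/2},\qquad\norm{\Delta_j}_H\le Cn^{-\theta}(E/n)^{(1-\theta)/2}.
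\]
Removing $t_i$ from the chain changes $\Sigma$ by the amount
\[
\big|(m_{i+1}-m_i,\Delta_i)_H-(m_i-m_{i-1},\Delta_{i+1})_H\big|\le CE^{1-\theta/2}n^{-1-\theta/2}.
\]
The result is again a chain in $\Pi$, so we can continue until $n=1$, where $|\Sigma|\le C$. As $\sum_nn^{-1-\theta/2}<\infty$, every chain in $\Pi$ has $|\Sigma|\le CE^{1-\theta/2}$. Now \eqref{eq:Sigma} gives $E\le CE^{1-\theta/2}$, that is, $E\le C^{2/\theta}$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
Part (1) of the theorem is in Proposition \ref{prop:expansion}. Let $W(t)$ be the supremum of $\sum\norm{\Delta_i}^2$ over chains in $D\cap(-\tau,t]$. This function is increasing and bounded. Let $\nu$ be its Lebesgue--Stieltjes measure on $I$. Appending points to a chain shows that $\norm{y(t_2)-y(t_1)}^2\le W(t_2)-W(t_1)$ for $t_1<t_2$ in $D$.

Consequently the set $y(D\cap(t,t+s))$ has diameter at most $\nu((t,t+s))^{1/2}$, and so has its closed convex hull. This hull contains all difference quotients of $q$ over subintervals of $[t,t+s]$, and hence also $q'_+(t)$ and $q'_-(t+s)$. This proves \eqref{eq:qv} and \eqref{eq:rem}. Applied to intervals shrinking to an interior point $t$, the same argument gives $\norm{q'_+(t)-q'_-(t)}^2\le\nu(\{t\})$, which proves part (1) of the corollary.

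For a finite Borel measure, the set where $\limsup_{s\to0^+}s^{-\beta}\nu((t-s,t+s))=\infty$ is $\mathcal H^\beta$-null \cite[Theorem 2.56]{AFP}. With \eqref{eq:rem} this gives part (2) of the corollary and, for $\beta=1$, the rate $|s|^{3/2}$. For part (3) of the corollary, cut $[0,\tau)$ at the multiples of $\tau/n$ and at the $n$-quantiles of $\nu$. The interior of each piece has length at most $\tau/n$ and measure at most $\nu(I)/n$.

It remains to prove the second order statements. Since $q'_+(t)$ is the limit of $y$ from the right along $D$, Proposition \ref{prop:variation} shows that $q'_+\colon I\to L^1$ has bounded variation. Let $\{\phi_j\}$ be a countable dense subset of $C_0(X)$. At almost every $t\in D$, the variation function of $q'_+$ and all the functions $\int\phi_jq'_+\,d\xi$ are differentiable. At such $t$ the quotients $(q'_+(t+s)-q'_+(t))/s$ are bounded in $L^1$ and converge weakly-$*$ as $s\to0$. The claims follow from $o_t(s)=\int_0^s(q'_+(t+\sigma)-q'_+(t))\,d\sigma$.
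\end{proof}

\section{Removal of the stability assumption}
We first describe an unstable solution by means of linear operators.

\begin{lemma}\label{lem:unstable}
Let $u\in\Q(f)$ be not stable and $\varphi=A^{-1}f-\Phi(u)$. There is a bounded positive linear operator $G\colon V^*\to V$, whose range contains $\Phi(u)-u$, such that $P:=I-GA$ is positive and
\[
R(\varphi)=P\varphi,\qquad R'(\varphi)(k)\ge Pk\quad\forall k\in V.
\]
Moreover, there are $\ell\in H_+\setminus\{0\}$ and $\lambda\ge1$ with $\Phi'(u)^*P^*\ell=\lambda\ell$.
\end{lemma}
\begin{proof}
Write $B=\Phi'(u)$ and let $0\le h\le\mathcal Lh$ with $h\ne0$. Let $J$ be the space of Lemma \ref{lem:ideal} for $w=S_0(-A\varphi)=\Phi(u)-u$ and $\gamma=S_0'(-A\varphi)(-ABh)$. For $g\in V^*$ define $Gg\in J$ by $a(Gg,v)=\langle g,v\rangle$ for all $v\in J$. The range of $G$ is $J$, and $a(Pk,v)=0$ for $k\in V$, $v\in J$. Lemma \ref{lem:ideal} says that $w=-GA\varphi$ and $\gamma=-GABh$, that is,
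\[
R(\varphi)=P\varphi,\qquad\mathcal Lh=PBh .
\]

We need a comparison principle: if $z\in J+V_+$ and $a(z,v)\ge0$ for all $v\in J\cap V_+$, then $z\ge0$. To see this, let $z\ge j\in J$ and take $j_n\in J_0$ with $j_n\to j$. The functions $\min(z^-,|j_n|)\in J_0$ are bounded in $V$ and tend to $z^-$ in $H$. So $z^-\in J$, and $a(z^-,z^-)=a(z^+,z^-)-a(z,z^-)\le0$.

The principle shows that $G$ and $P$ are positive. Applied to $R(\psi)-P\psi$, it gives $R(\psi)\ge P\psi$ for all $\psi\in V$. Equality holds at $\varphi$, so $R'(\varphi)\ge P$.

Finally, $PB$ is a positive compact operator on $H$, and $0\le h\le(PB)^nh$ shows that its spectral radius $\lambda$ is at least $1$. By the Krein--Rutman theorem \cite[Theorem 19.2]{Deimling}, a non-zero spectral radius of such an operator is an eigenvalue of the adjoint with an eigenvector in $H_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
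Let $t_*\in[0,\infty]$ be the infimum of those $t$ for which $q$ is constant on $[t,\infty)$. On $(t_*,\infty)$ the assertions hold with $\nu=0$, and the derivative solves the linearised QVI by Lemma \ref{lem:limit}.

The increasing function $j(t):=\int q(t)\,d\xi$ is differentiable almost everywhere. Let $t\in(0,t_*)$ be a point of differentiability and $e=q(t+s)-q(t)$. Then $\norm e_{L^1}=|j(t+s)-j(t)|=O(|s|)$. As $q$ is locally bounded in $V$, \eqref{eq:TLip} and \eqref{eq:interp} give $\norm e\le C|s|+C|s|^\theta\norm e^{1-\theta}$, and so $\norm e=O(|s|)$. It suffices to show that $q(t)$ is stable. Indeed, $q$ is continuous at $t$, so it then coincides near $t$ with the curve given by Theorem \ref{thm:main} at $(f_t,q(t))$.

Suppose that $q(t)$ is not stable. Take $\varphi,G,P,\ell,\lambda$ from Lemma \ref{lem:unstable} at $(f_t,q(t))$, and put $B=\Phi'(q(t))$ and $w=\Phi(q(t))-q(t)$. Let $y\ge0$ be a weak limit point of $(q(t)-q(t-s))/s$ as $s\to0^+$. By Lemma \ref{lem:limit}, $-y$ solves \eqref{eq:linfix} in the direction $-d$, so
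\[
y=A^{-1}d+R'(\varphi)(By-A^{-1}d)\ge PBy+Gd .
\]
Pairing with $\ell$ gives $(\ell,y)_H\ge\lambda(\ell,y)_H+(\ell,Gd)_H$. Hence $(\ell,Gd)_H=0$.

Assume \ref{N1}. The functional $P^*\ell$ is non-negative and non-zero, so $\ell=\lambda^{-1}B^*P^*\ell>0$ a.e. Thus $Gd=0$. Since $a(Gd,w)=\langle d,w\rangle$ by the construction of $G$, we get $\langle d,w\rangle=0$. For $t'\ge t$ the functional $f_{t'}-Aq(t)$ is then non-negative and vanishes on $w$, so $q(t)\in\Q(f_{t'})$. By minimality and monotonicity $q(t')=q(t)$, which contradicts $t<t_*$.

Assume \ref{N2}. We have $G^*\ell\in V_+$ and $\langle d,G^*\ell\rangle=0$, so $G^*\ell=0$. Thus $\ell$ vanishes on the range of $G$. This gives $(\ell,w)_H=0$ and $P^*\ell=\ell$. So $\ell=0$ a.e.\ outside $\mathcal A(q(t))$ and $B^*\ell=\lambda\ell$, which \ref{N2} excludes.
\end{proof}

\begin{remark}\label{rem:concave}
Let $V=H^1(\Omega)$ on a bounded Lipschitz domain, let $\Phi$ be concave on $V_+$ with $\Phi(0)\ge c>0$, and let $f\ge0$. This is the concave case of \cite{AHR}. Then every $u\in\Q(f)\cap V_+$ is stable, so Theorem \ref{thm:main} needs no smallness. Otherwise Lemma \ref{lem:unstable} and concavity give
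\[
u=Gf+P\Phi(u)\ge P\Phi'(u)u+cP1 .
\]
Pairing with $\ell$ yields $(\ell,P1)_H=0$. The positive functional $P^*\ell$ then vanishes on the bounded functions, which are dense in $V$. Hence $\ell=0$, a contradiction.
\end{remark}

\section{Optimality of the estimates}\label{sec:sharp}
The first two examples are VIs, so $\Phi$ satisfies \ref{H3}, \ref{H4} and the assumptions of the main theorem of \cite{AHR}, and all solutions are stable. Both use the following construction. Let $d\in V_+^*$, and let $p\colon[0,1)\to V_+$ be bounded and right continuous with
\begin{equation}\label{eq:nested}
Ap(t)\le d,\qquad\langle d-Ap(t),p(t')\rangle=0\quad\text{for }t\le t'.
\end{equation}
Take $f=0$ and $\Phi\equiv\int_0^1p$. Then $q(t)=\int_0^tp$ is the solution with source $td$ for $0\le t\le1$. Indeed, $\Phi-q(t)=\int_t^1p$ and $td-Aq(t)=\int_0^t(d-Ap)$ are non-negative and their pairing is zero.

\begin{proposition}\label{prop:sharp}
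Let $V=H_0^1(-1,1)$, $\norm v=\norm{v'}_{L^2}$, $Av=-v''$, $f=0$ and $d=1$. For every Borel measure $\nu$ on $(0,1)$ of mass at most $2/3$ there is an obstacle in $V_+$ such that, for $0\le t<t+s\le1$,
\[
\norm{o_t(s)}^2=\int_{(t,t+s)}(t+s-\sigma)^2\,d\nu(\sigma)\ge\tfrac14s^2\,\nu\big((t,t+s/2]\big).
\]
\end{proposition}
\begin{proof}
Define $b(t)\in[0,1]$ by $\frac23b(t)^3=\nu((t,1))$ and let $p(t)=\frac12(b(t)^2-x^2)^+$. Then
\[
1-Ap(t)=\mathbf 1_{\{|x|>b(t)\}}+b(t)(\delta_{b(t)}+\delta_{-b(t)}),
\]
so \eqref{eq:nested} holds. For $t\le t_1\le t_2$,
\[
a(p(t_1)-p(t),p(t_2)-p(t))=2\int_{b(t_1)}^{b(t)}x^2\,dx=\nu((t,t_1]).
\]
Insert this in $o_t(s)=\int_t^{t+s}(p(t')-p(t))\,dt'$ and use Fubini's theorem.
\end{proof}

So \eqref{eq:rem} is optimal. If $\nu$ is half the Lebesgue measure, then $\norm{o_t(s)}^2=s^3/6$ for every $t$, and the exponent $3/2$ cannot be raised. Since $\nu((0,s])$ may decay arbitrarily slowly, no rate holds at a prescribed base point.

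Moreover, \emph{every} $\mathcal H^\beta$-null set $Z\subset(0,1)$ is exceptional for some obstacle. For each $j\ge2$, cover $Z$ by open intervals $I_{ji}$ with $\sum_i|I_{ji}|^\beta\le4^{-j}$. Let $\nu$ be the sum of the masses $2^j|I_{ji}|^\beta$ placed at the right endpoints that lie in $(0,1)$. For $t\in Z$, large $j$, $I_{ji}\ni t$ and $s=2|I_{ji}|$, we get $\norm{o_t(s)}^2\ge2^{j-3}s^{2+\beta}$. Hence $\norm{o_t(s)}$ is not $O(s^{1+\beta/2})$ at any point of $Z$.

\begin{proposition}
For each $\sigma\in(0,1)$ there is a VI satisfying all our assumptions except \ref{H2} such that $\norm{o_t(s)}\ge c\,s^{(3-\sigma)/2}$ for $0\le t<t+s\le1$, with $c>0$.
\end{proposition}
\begin{proof}
Let $V=H^{\sigma/2}(\R)$ and $\xi=e^{-|x|}dx$. Let $A$ be the Fourier multiplier with symbol $(1-i\zeta)^\sigma$, paired with $V$ through the Lebesgue measure. It is coercive because the argument of the symbol is at most $\sigma\pi/2$ in modulus. Consider
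\[
A_\delta v:=v+\frac{\sigma}{\Gamma(1-\sigma)}\int_\delta^\infty\big(v-v(\cdot+x')\big)e^{-x'}(x')^{-1-\sigma}\,dx'.
\]
The symbols of $A_\delta$ are bounded by $C(1+|\zeta|)^\sigma$ and converge to that of $A$ as $\delta\to0$. Hence $\langle A_\delta v,z\rangle\to a(v,z)$ on $V\times V$, and $A$ inherits T-monotonicity from $A_\delta$.

Let $p(t)=e^{-x}\mathbf 1_{\{x>t\}}$, which is a continuous curve in $V$ because $\sigma<1$. Then $A_\delta p(t)\le0$ for $x<t$, and $A_\delta p(t)=\lambda_\delta e^{-x}$ for $x>t$, where $\lambda_\delta\uparrow2^\sigma$. So \eqref{eq:nested} holds with $d=2^\sigma p(0)\,dx$. With $\eta=1+i\zeta$, the Fourier transform of $o_t(s)$ is
\[
\frac{e^{-t\eta}}{\eta}\Big(\frac{1-e^{-s\eta}}{\eta}-s\Big).
\]
The bracket has modulus at least $s/2$ for $\zeta\ge4/s$. Therefore $\norm{o_t(s)}^2\ge cs^2\int_{4/s}^\infty\zeta^{\sigma-2}d\zeta=c's^{3-\sigma}$.
\end{proof}

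Thus no exponent larger than $1$ is valid for all the operators admitted in \cite{AHR}.

\begin{remark}
Continuity of $F'$ would not suffice in \ref{H3}. Let $V=H=\R^2$, $A=I$, $f=(0,1)$, $d=(1,0)$ and $\Phi(v)=(1,\phi(v_1))$, where $\phi\in C^1(\R;[0,1])$ and $0\le\phi'\le1/4$. The main theorem of \cite{AHR} applies, and $q(t)=(t,\phi(t))$ on $[0,1]$. After adding an affine function and scaling, any $C^1$ function on $[0,1]$ can serve as $\phi$, and $o_t(s)$ is then a multiple of its Taylor remainder.
\end{remark}

\section{Application to thermoforming}\label{sec:thermo}
In the model of \cite{AHR} a clamped membrane is pressed against a mould, which expands as it heats up. Let $\Omega\subset\R^n$, $n\le4$, be a bounded Lipschitz domain, $V=H_0^1(\Omega)$ and $A=-\Delta$. For a membrane $v$, the mould $\Phi(v)$ and its temperature $\Theta=\Theta(v)\in H^1(\Omega)$ are given by
\[
\Phi(v)=\Phi_0+\chi\Theta,\qquad k\Theta-\Delta\Theta=g(\Phi(v)-v)\ \text{ in }\Omega,\qquad\partial_n\Theta=0\ \text{ on }\partial\Omega .
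\]
Here $k>0$, $\Phi_0\in V$, and $\chi\in C^2(\overline\Omega)$ is non-negative and vanishes on $\partial\Omega$. The function $g\in C^2(\R)$ is decreasing, $0\le g\le g(0)$, and $g',g''$ are bounded. The equation for $\Theta$ is strongly monotone, so it has a unique solution. Testing the difference of two such equations with $(\Theta_1-\Theta_2)^+$ shows, as in \cite{AHR}, that $\Phi$ is increasing. The expansion \eqref{eq:AHR} is obtained there when the product of $\norm{g'}_\infty$ and the norm of multiplication by $\chi$ is small.

\begin{corollary}
The model satisfies \ref{H1}--\ref{H4}. If $d\in L^2(\Omega)$ is positive a.e., then Theorem \ref{thm:global} applies to every $f\in V^*$ and every $u\in\Q(f)$, with no restriction on the size of $k$, $\chi$ or $g'$.
\end{corollary}
\begin{proof}
For \ref{H1} and \ref{H2} see \S\ref{sec:examples}. Since $H^1(\Omega)\subset L^4(\Omega)$, the superposition map $g\colon H^1(\Omega)\to L^2(\Omega)$ has a bounded Lipschitz derivative. Put $\omega:=-g'(\Phi(v)-v)\ge0$. The Neumann operator $k-\Delta+\chi\omega$ is coercive uniformly in $v$. By the implicit function theorem, $\Theta\colon V\to H^1(\Omega)$ is differentiable with
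\[
\Theta'(v)h=(k-\Delta+\chi\omega)^{-1}(\omega h),
\]
and $\Theta'$ is bounded and Lipschitz. The formula gives $\norm{\Phi'(v)h}\le C\norm h_H$ uniformly in $v$, hence \ref{H4}. Assumption \ref{H3} holds with
\[
F(v)=-\Delta(\chi\Theta)=\chi\big(g(\Phi(v)-v)-k\Theta\big)-2\nabla\chi\cdot\nabla\Theta-\Theta\Delta\chi .
\]
Finally, $g$ is maximal at $0$, so $g'(0)=0$ and $\omega=0$ on the coincidence set. Therefore $\Phi'(v)^*\ell=\omega\,(k-\Delta+\chi\omega)^{-1}(\chi\ell)$ vanishes there. An eigenvector as in \ref{N2} would thus vanish both on and off the coincidence set, so \ref{N2} holds.
\end{proof}

\section{Further work}
Proposition \ref{prop:energy} needs an order bound on the direction. This is why $F$ takes values in $H$ and $d$ lies in $V_+^*-V_+^*$, and we do not know whether the exponent $3/2$ persists without these conditions. It is also open whether, without \ref{H2}, there is an exponent larger than $1$ depending on $C_b/C_a$. Finally, it would be useful to characterise the second derivative in Theorem \ref{thm:main}(3) as the solution of a boundary value problem on the inactive set.

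\end{document}
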